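\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dgoto}{\xrightarrow{\mathrm{d}}}

\begin{document}

\title{Sharp Effect-Wise Inference for Smoothing Spline ANOVA\\ with Dependent Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

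\begin{abstract}
Inference on a single main effect or interaction in smoothing spline ANOVA can be based on the effect-wise functional Bahadur representation of Cho and Liu (2026). That result requires independent uniform covariates and an effective dimension $N$ with $N^4=o(n)$. We prove the representation for every covariate density bounded away from zero and infinity and for $N=O(n)$. Our remainder bound is smaller by at least a factor of order $N$. A matching lower bound shows that it gives the exact order for every effect and every such design when $N/n$ is below a constant. The representation yields confidence intervals at every point and Wald-type tests, neither of which requires an estimate of the density. We then determine the exact asymptotic minimax power for testing that an effect vanishes, and attain it with a reweighted Wald statistic. The design enters this power through one explicit functional. Dependence on other covariates costs nothing for a maximal effect of the model, but can be costly for an effect contained in a higher-order interaction.

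\medskip
\noindent\textbf{Key Words:} Dependent covariates, Effect-wise inference, Exact separation constant, Functional Bahadur representation, Minimax testing, Smoothing spline ANOVA
\end{abstract}

\section{Introduction}

Smoothing spline ANOVA \citep{gu} writes a regression function on $[0,1]^d$ as $f^*=\sum_{S\in\mathbb S}f^*_S$, a sum of an intercept, main effects and interactions, and fits all terms by penalized least squares. The convergence rate of the fit is within a logarithmic factor of the univariate rate \citep{lin}. An analyst, however, usually asks about one term: how accurately is $f_S^*$ estimated, and is it zero? In observational data the covariates are dependent, so the answer may involve all the other terms.

Much of the distribution theory for penalized kernel estimators concerns the function as a whole. \citet{shang} introduced the functional Bahadur representation for univariate splines, and \citet{lsc} used it for Wald-type tests. \citet{tuo} studied linear functionals on isotropic Sobolev spaces, and \citet{singh} constructed uniform confidence bands. If $N$ denotes the effective dimension, operator Bernstein inequalities \citep{fischer} linearize the whole estimator with relative error $\sqrt{N\log N/n}$. Such a bound does not distinguish between effects, and it comes with no lower bound.

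For individual effects, the closest work is \citet{cho}. They proved an effect-wise Bahadur representation and derived pointwise intervals and a Wald-type test whose separation rate is optimal up to a logarithmic factor. Their argument needs the effect spaces to be orthogonal, and for this they assume independent uniform covariates. Their remainder is the same for all effects, and their conditions force $N^4=o(n)$. \citet{lll} tested derivatives in smoothing spline ANOVA. Under dependent designs, \citet{wahl} and \citet{ferrere} obtained risk bounds for estimating components.

Exact constants in minimax testing go back to \citet{ermakov90}, and \citet{ermakov06} treated weighted white noise. In multivariate regression, \citet{ingster} found them for simple null hypotheses over periodic tensor product Sobolev balls. \citet{comminges} covered composite nulls defined by diagonal quadratic functionals, of which $\|f_S\|_2^2$ is an example. Both papers work with a uniform design, and the first also discusses known product densities.

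This paper assumes only that the covariate density $p$ is bounded away from zero and infinity. It may be unknown, discontinuous and far from a product. Let $N_S$ be the effective dimension of effect $S$, let $\lambda$ be the tuning parameter and let $J$ be the penalty. We establish three results.
\begin{enumerate}
\item[(i)] The effect-wise Bahadur representation holds for $N=O(n)$, with a remainder of order at most
\[
\sqrt{N/n}\,\Big(\sqrt{N_S/n}+\sqrt{\lambda J(f^*)}\Big).
\]
We also identify the exact order of the remainder.
\item[(ii)] Studentized pointwise statistics are asymptotically normal for $N=o(n)$, and design-calibrated Wald statistics for $N\log n=o(n)$.
\item[(iii)] The minimax power for testing $f_S^*=0$ has an explicit Gaussian limit, attained without knowledge of $p$ or the error variance. It depends on $p$ only through $\int\omega_S^2$, where $\omega_S$ is a marginal of a projection of $1/p$.
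\end{enumerate}

Three arguments take the place of orthogonality and entropy bounds. The first compares Riesz representers under $p$ and under the uniform density. The second bounds the inverse empirical Hessian in expectation. It adapts the iterated correction with fresh samples used by \citet{gross} and in the multilevel algorithm of \citet{krieg}. The third is a trace limit in the spirit of \citet{szego}, on hyperbolic crosses.

Section~\ref{sec:model} sets up the model and the basic lemmas. Section~\ref{sec:inf} states the inference results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material that follows the references.

\section{Model Specification and Reproducing Kernel Hilbert Space Framework}\label{sec:model}

\subsection{Model Specification}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\[
Y=f^*(X)+\epsilon,\qquad X\in\XX=[0,1]^d .
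\]
The error is independent of $X$, with $\E\epsilon=0$, $\E\epsilon^2=\sigma^2>0$ and $\E\epsilon^4<\infty$. The dimension $d$ and the laws of $X$ and $\epsilon$ are fixed.

\begin{assumption}\label{a:p}
$X$ has a Lebesgue density $p$ with $0<p_-\le p\le p_+<\infty$ on $\XX$.
\end{assumption}

Assumption~\ref{a:p} is in force throughout. We write $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the Lebesgue inner product and norm, and put $V(f,g)=\int fgp$, $V(f)=V(f,f)$ and $\Pn f=n^{-1}\sum_if(X_i)$.

\subsection{Tensor Product Space and Eigensystem}

We use the spaces of \citet{gu} and \citet{cho}, with any integer order $m\ge1$. The space $\HH_{\{j\}}$ consists of the functions of the $j$th coordinate that lie in the Sobolev space of order $m$ and integrate to zero. Its squared norm and reproducing kernel are
\begin{gather}
\sum_{l=1}^{m-1}\Big(\int_0^1f^{(l)}\Big)^2+\int_0^1(f^{(m)})^2,\notag\\
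\mathcal K_{\{j\}}(x,x')=\sum_{l=1}^m\kappa_l(x)\kappa_l(x')+\sum_{k\in\mathbb Z\setminus\{0\}}\frac{e^{2\pi \mathrm{i}k(x-x')}}{(2\pi k)^{2m}},\label{e:kernel}
\end{gather}
where $l!\,\kappa_l$ is the $l$th Bernoulli polynomial. For nonempty $S\subseteq\{1,\dots,d\}$, the space $\HH_S=\otimes_{j\in S}\HH_{\{j\}}$ of functions on $\XX_S=[0,1]^S$ has kernel $\mathcal K_S$ and squared norm $J_S$. The space $\HH_\emptyset$ consists of the constants, and $J_\emptyset=0$.

Fix a collection $\mathbb S$ containing $\emptyset$ and at least one other set. The model space is $\HH=\oplus_{S\in\mathbb S}\HH_S$, with penalty $J(f)=\sum_SJ_S(f_S)$. Effects are thus identified by Lebesgue averaging, so their meaning does not change with the design.

Let $\{\psi_{S,v}\}_v$ be the Lebesgue-orthonormal eigenfunctions of $\mathcal K_S$, with eigenvalues $1/a_{S,v}$. The intercept has the single eigenfunction $1$, with $a_{\emptyset,1}=0$. Then $J_S(f_S)=\sum_va_{S,v}(f,\psi_{S,v})^2$. For $\lambda\in(0,1]$, define
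\[
N_S=\lambda^{-1/(2m)}\log^{|S|-1}(e/\lambda)\quad(S\ne\emptyset),\qquad N_\emptyset=1,\qquad N=N(\lambda)=\max_{S\in\mathbb S}N_S .
\]

\begin{lemma}\label{l:eig}
For $S\in\mathbb S$ and $i\in\{1,2\}$, uniformly in $x_S\in\XX_S$ and $\lambda\in(0,1]$,
\[
\sum_v\frac{\psi_{S,v}^2(x_S)}{(1+\lambda a_{S,v})^i}\asymp N_S,\qquad\text{and hence}\qquad\sum_v\frac1{(1+\lambda a_{S,v})^i}\asymp N_S .
\]
\end{lemma}

The second relation is known \citep{lin,cho}. The first, with $i=2$, is a hypothesis on $x_S$ in Theorem~3 of \citet{cho}. The lemma shows that it holds everywhere.

\subsection{Comparison of Representers}

Equip $\HH$ with $\langle\cdot,\cdot\rangle_\lambda=V+\lambda J$, and denote its norm by $\|\cdot\|_\lambda$ and its reproducing kernel by $\RR_\lambda$. Effects are measured in the norm used by \citet{cho}, namely $\|f_S\|_{S,\lambda}^2=\|f_S\|_2^2+\lambda J_S(f_S)$. Assumption~\ref{a:p} gives $\|f\|_\lambda^2\asymp\sum_S\|f_S\|_{S,\lambda}^2$. The effect spaces are not orthogonal under $V$. The next lemma shows that the order of a variance can still be read from the uniform eigensystem.

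\begin{lemma}\label{l:cmp}
Let $\ell$ be a continuous linear functional on $\HH$, with representer $g$, so that $\ell=\langle g,\cdot\rangle_\lambda$. With constants depending only on $p_-$ and $p_+$,
\[
\|g\|_\lambda^2\asymp\sum_{S,v}\frac{\ell(\psi_{S,v})^2}{1+\lambda a_{S,v}},\qquad V(g)\asymp\sum_{S,v}\frac{\ell(\psi_{S,v})^2}{(1+\lambda a_{S,v})^2}.
\]
\end{lemma}

Applied to point evaluations, Lemmas~\ref{l:eig} and \ref{l:cmp} give, uniformly in $x\in\XX$ and $f\in\HH$,
\begin{equation}\label{e:R}
\RR_\lambda(x,x)\asymp V\big(\RR_\lambda(x,\cdot)\big)\asymp N,\qquad\|f\|_{\sup}^2\le CN\|f\|_\lambda^2 .
\end{equation}

Let $\RR_{S,\lambda}(x,\cdot)$ be the $S$-component of $\RR_\lambda(x,\cdot)$. Define $\mathcal W_\lambda$ by $\langle\mathcal W_\lambda f,g\rangle_\lambda=\lambda J(f,g)$, and let $b=\mathcal W_\lambda f^*$ be the penalization bias. If $p\equiv1$, then $\RR_{S,\lambda}(x,\cdot)$ depends only on $x_S$, the component $b_S$ depends only on $f_S^*$, and both agree with their counterparts in \citet{cho}. In general they depend on all of $x$ and all of $f^*$.

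\subsection{Estimation Procedure}

The estimator is
\[
\hat f=\sum_{S\in\mathbb S}\hat f_S=\operatorname*{arg\,min}_{f\in\HH}\ \frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2+\lambda J(f).
\]
It is linear in $\bs y=(Y_1,\dots,Y_n)^\top$, and its fitted values are $\bs A\bs y$ for a smoother matrix $\bs A$. Following \citet{buckley}, we estimate $\sigma^2$ by $\hat\sigma^2=\bs y^\top(\bs I-\bs A)^2\bs y/\tr\{(\bs I-\bs A)^2\}$.

\begin{assumption}\label{a:f}
The deterministic sequence $\lambda$ tends to zero. The function $f^*\in\HH$ may depend on $n$, and $N\lambda J(f^*)\to0$.
\end{assumption}

Since $N\lambda\to0$, the last condition holds whenever $J(f^*)$ is bounded, as assumed by \citet{cho}. The following lemma controls the inverse Hessian of the criterion without a logarithmic loss.

\begin{lemma}\label{l:inv}
If $\lambda\to0$ and $N=O(n)$, then for all large $n$ and all $g\in\HH$,
\[
\E\sup_{f\in\HH\setminus\{0\}}\frac{\langle g,f\rangle_\lambda^2}{\Pn f^2+\lambda J(f)}\le C\|g\|_\lambda^2 .
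\]
\end{lemma}

\section{Effect-Wise Inference with Dependent Covariates}\label{sec:inf}

\subsection{Functional Bahadur Representation and Convergence Rates}

For $S\in\mathbb S$, define the remainder and its rate by
\[
r_S=\hat f_S-f_S^*-\frac1n\sum_{i=1}^n\epsilon_i\RR_{S,\lambda}(X_i,\cdot)+b_S,\qquad
\alpha_{S,n}=\frac{\sqrt{NN_S}}n+\frac{D_S}{\sqrt n},
\]
where $D_S^2=\E\|U-\E U\|_{S,\lambda}^2$ is the variance of $U=b(X)\RR_{S,\lambda}(X,\cdot)$.

\begin{theorem}\label{t:fbr} (Sharp Effect-Wise Functional Bahadur Representation)\\
Suppose that Assumptions~\ref{a:p} and \ref{a:f} hold, and let $S\in\mathbb S$. For all large $n$:
\begin{enumerate}
\item[(i)] If $N=O(n)$, then $\E\|r_S\|_{S,\lambda}\le C\alpha_{S,n}$. Moreover $D_S^2\le CN\lambda J(f^*)$, and $D_S^2\le CN_S\lambda J(f^*)$ when $p\equiv1$.
\item[(ii)] There is a constant $c>0$ such that $N\le cn$ implies $\PP\big(\|r_S\|_{S,\lambda}\ge c\,\alpha_{S,n}\big)\ge c$.
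\end{enumerate}
\end{theorem}

The leading stochastic term has mean square of order $N_S/n$, and $D_S\to0$. In the range $N\le cn$, the theorem therefore gives two exact thresholds:
\begin{align*}
\|r_S\|_{S,\lambda}=o_\PP\big(\sqrt{N_S/n}\big)&\iff N=o(n),\\
\|r_S\|_{S,\lambda}=o_\PP(n^{-1/2})&\iff NN_S=o(n).
\end{align*}

\begin{remark}
For $p\equiv1$ and $m\ge2$, Theorem~1 of \citet{cho} bounds the same remainder by $\alpha_n\asymp\beta_n\{\sqrt{N/n}+\sqrt{\lambda J(f^*)}\}$, where $\beta_n\gtrsim N\sqrt{N/n}$. It assumes $\sqrt n\alpha_n\to0$, which implies $N^4=o(n)$. Theorem~\ref{t:fbr} replaces $\beta_n$ by $\sqrt{N/n}$. Up to logarithms, it extends the range of $\lambda$ from $\lambda\gg n^{-m/2}$ to $\lambda\gtrsim n^{-2m}$. For cubic splines with $\lambda\asymp n^{-4/5}$ and bounded $J(f^*)$, the bound improves from at best $n^{-3/5}$ to the exact order $n^{-4/5}$, again up to logarithms.
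\end{remark}

Since $\alpha_{S,n}\lesssim\sqrt{N_S/n}$, the triangle inequality gives the rate of convergence.

\begin{coro}
Under Assumptions~\ref{a:p} and \ref{a:f}, if $N=O(n)$, then
\[
\E\|\hat f_S-f_S^*\|_{S,\lambda}\lesssim\sqrt{N_S/n}+\|b_S\|_{S,\lambda}\lesssim\sqrt{N_S/n}+\sqrt{\lambda J(f^*)}.
\]
\end{coro}

For $S\neq\emptyset$ and bounded $J(f^*)$, balancing the terms gives $(n^{-1}\log^{|S|-1}n)^{m/(2m+1)}$. A main effect thus keeps the univariate rate when it is correlated with interactions.

\subsection{Local Inference: Pointwise Confidence Intervals}

Write $\hat f_S(x_S)=\sum_i\gamma_iY_i$, where the $\gamma_i$ depend only on the covariates, and put $\widehat{\mathrm{se}}^2=\hat\sigma^2\sum_i\gamma_i^2$.

\begin{theorem}\label{t:loc} (Effect-Wise Local Inference)\\
Suppose that Assumptions~\ref{a:p} and \ref{a:f} hold and $N=o(n)$. For every $S\in\mathbb S$ and $x_S\in\XX_S$, $\widehat{\mathrm{se}}^2$ is of exact order $N_S/n$ in probability, and
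\[
\frac{\hat f_S(x_S)-f_S^*(x_S)+b_S(x_S)}{\widehat{\mathrm{se}}}\dgoto\mathrm N(0,1).
\]
The term $b_S(x_S)$ may be omitted if either (a) $f^*$ is fixed and $n\lambda=O(1)$, or (b) $\sum_{T,v}a_{T,v}^2(f^*,\psi_{T,v})^2=O(1)$ and $\sqrt n\lambda\to0$. When $p\equiv1$, only the terms with $T=S$ are needed in (b).
\end{theorem}

Case (b) extends the interval of \citet{cho}. Case (a) needs no smoothness beyond $f^*\in\HH$. The role of $\lambda\asymp1/n$ for linear functionals was identified by \citet{tuo} in isotropic spaces. For $m=2$, this choice violates $N^4=o(n)$.

\subsection{Global Inference: Hypothesis Testing}

Fix a nonempty $S\in\mathbb S$, abbreviate $a_v=a_{S,v}$ and $\psi_v=\psi_{S,v}$, and consider $\mathrm H_{0,S}:f_S^*=0$. Choose deterministic weights such that
\begin{equation}\label{e:w}
0\le w_v\le1+\lambda a_v,\qquad\nu:=\sum_v\frac{w_v}{(1+\lambda a_v)^2}\to\infty,\qquad\sum_v\frac{w_v^2}{(1+\lambda a_v)^4}\asymp\nu .
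\end{equation}
Define a symmetric matrix $\bs B$, depending only on the covariates, and a statistic $\mathcal T_S$ by
\[
n\sum_vw_v(\hat f,\psi_v)^2=\bs y^\top\bs B\bs y,\qquad
\mathcal T_S=\frac{\bs y^\top\bs B\bs y-\hat\sigma^2\tr\bs B}{\hat\sigma^2\sqrt{2\tr\bs B^2}} .
\]
The weights $w_v=1+\lambda a_v$ satisfy \eqref{e:w} with $\nu\asymp N_S$. They give the Wald form $n\|\hat f_S\|_{S,\lambda}^2$ of \citet{cho}, here centered and scaled conditionally on the design.

Let $g_v^w$ be the representer of $f\mapsto\sqrt{w_v}(f,\psi_v)$, let $\Omega=\{V(g_v^w,g_{v'}^w)\}_{v,v'}$, and put
\[
\delta_n=\frac{n\sum_vw_v(f^*-b,\psi_v)^2}{\sigma^2\sqrt{2\tr\Omega^2}} .
\]

\begin{theorem}\label{t:wald} (Effect-Wise Global Inference: Limiting Distribution)\\
Suppose that Assumptions~\ref{a:p} and \ref{a:f} and condition \eqref{e:w} hold, and $N\log n=o(n)$. Then $\tr\Omega^2\asymp\nu$ and, for every $z\in\mathbb R$,
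\[
\PP(\mathcal T_S>z)=\Phi(\delta_n-z)+o(1),
\]
where $\Phi$ is the standard normal distribution function. Under $\mathrm H_{0,S}$, we have $\mathcal T_S\dgoto\mathrm N(0,1)$ in each of the following cases: (a) $p\equiv1$; (b) $n\lambda J(f^*)=o(\sqrt\nu)$; (c) $f^*$ is fixed and $n\lambda=O(\sqrt\nu)$.
\end{theorem}

Conditions (b) and (c) limit the bias that passes from the other effects into $\hat f_S$.

We next describe how the design affects the best possible power. Let $\mathcal U_S$ be the $\mathcal L_2$-closure of the sum of the spaces $\HH_T$ over all $T\subseteq\{1,\dots,d\}$ with $T\cup S\in\mathbb S$. Let $h_S$ be the $V$-orthogonal projection of $1/p$ onto $\mathcal U_S$, and put
\[
\omega_S(x_S)=\int h_S(x)\,dx_{S^c}.
\]
The function $h_S$ plays the part of a least favorable direction in semiparametric theory. Write $p_S$ for the density of $X_S$.

\begin{lemma}\label{l:omega}
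Almost everywhere, $\omega_S=\int p\,h_S^2\,dx_{S^c}$ and $1/p_S\le\omega_S\le\int p^{-1}dx_{S^c}$. The lower bound is attained if no proper superset of $S$ lies in $\mathbb S$. The upper bound is attained if all supersets of $S$ lie in $\mathbb S$.
\end{lemma}

Let $s=|S|$, fix $L,C_\rho>0$, and let $L_n\to\infty$ with $L_n=o(n^{1/(4m+1)})$. Define
\begin{gather*}
\rho_n=C_\rho\big(n^{-2}\log^{s-1}n\big)^{m/(4m+1)},\qquad\mathcal F_0=\{f\in\HH:f_S=0,\ J(f)\le L_n\},\\
\mathcal F_1=\{f\in\HH:\|f_S\|_2\ge\rho_n,\ J_S(f_S)\le L,\ J(f)\le L_n\},
\end{gather*}
and define $u>0$ by
\[
u^2=\frac{\pi^s(s-1)!\,(2m+1)(4m+1)^{s-2-1/(2m)}}{2^{s-1}}\cdot\frac{C_\rho^{4+1/m}}{\sigma^4L^{1/(2m)}\|\omega_S\|_2^2}.
\]
The growth of $L_n$, which may be arbitrarily slow, means that no fixed bound is imposed on the nuisance effects.

\begin{theorem}\label{t:sharp} (Effect-Wise Global Inference: Exact Minimax Power)\\
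Suppose that Assumption~\ref{a:p} holds. Let $\alpha\in(0,1)$ and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.
\begin{enumerate}
\item[(i)] Take $\lambda=1/n$ and $w_v=(1-t_na_v)_+$, where $t_n=\rho_n^2/\{(4m+1)L\}$. Then
\begin{gather*}
\sup_{f\in\mathcal F_0}\big|\PP_f(\mathcal T_S>z_{1-\alpha})-\alpha\big|\to0,\\
\liminf_n\inf_{f\in\mathcal F_1}\PP_f(\mathcal T_S>z_{1-\alpha})\ge\Phi(u-z_{1-\alpha}).
\end{gather*}
\item[(ii)] Let the errors be Gaussian. Any tests $\varphi_n$ with $\limsup_n\E_{f=0}\,\varphi_n\le\alpha$, including tests that use $p$ and $\sigma$, satisfy
\[
\limsup_n\inf_{f\in\mathcal F_1}\E_f\varphi_n\le\Phi(u-z_{1-\alpha}).
\]
\end{enumerate}
\end{theorem}

The weights in (i) are those of \citet{ermakov90}. For $p\equiv1$ we have $\omega_S=1$, and $u$ agrees with the constant in equations (6.9)--(6.10) of \citet{ingster}. The new content is the factor $\|\omega_S\|_2^2$ and its attainment for unknown, nonsmooth $p$. In effect, the design divides the sample size by $\|\omega_S\|_2\ge1$.

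For example, take $d=2$, $S=\{1\}$ and $p(x)=1+\varrho\,\mathrm{sign}(x_1-\frac12)\,\mathrm{sign}(x_2-\frac12)$ with $|\varrho|<1$. In the additive model $\omega_S=1$. If the interaction is included, then $\omega_S=1/(1-\varrho^2)$.

\begin{remark}
The reweighting is needed even for $p\equiv1$. Take $m=2$, $w_v=1+\lambda a_v$ and $\lambda=x\rho_n^2/L$ with $x>0$. Let $f^*=\rho_n\psi_v$, with the largest $a_v\le L/\rho_n^2$. By \eqref{e:weyl} below,
\[
\frac{\delta_n^2}{u^2}\to\frac{9^{5/4}\,x^{1/4}}{10\,(1+x)^2\int_0^\infty(1+y^4)^{-2}dy}.
\]
This is maximized at $x=1/7$, where it is about $0.88$.
\end{remark}

\subsection{Implementation}

Put $\bs G=\{\sum_{T\in\mathbb S\setminus\{\emptyset\}}\mathcal K_T(X_{iT},X_{jT})\}_{i,j}+n\lambda\bs I$ and $\bs H=\bs G^{-1}-\bs G^{-1}\bs 1\bs 1^\top\bs G^{-1}/(\bs 1^\top\bs G^{-1}\bs 1)$. For $S\neq\emptyset$, the representer theorem gives $\hat f_S=\sum_i(\bs H\bs y)_i\mathcal K_S(X_{iS},\cdot)$, which determines the $\gamma_i$. Also
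\[
\bs I-\bs A=n\lambda\bs H,\qquad\bs B=n\bs H\Big\{\sum_vw_va_v^{-2}\psi_v(X_{iS})\psi_v(X_{jS})\Big\}_{i,j}\bs H .
\]
The eigenpairs are products of those of the known kernel \eqref{e:kernel}. No step involves $p$ or $\omega_S$.

\section{Conclusion}\label{sec:conc}

Effect-wise inference in smoothing spline ANOVA does not need orthogonal effect spaces. For any design density bounded away from zero and infinity, we have found the exact order of the Bahadur remainder and the exact minimax power for testing an effect.

Some questions remain open. Our tuning parameters are deterministic, so generalized cross-validation is not covered, and the optimal test uses $m$ and $\rho_n^2/L$. We have not determined the exact power when the nuisance effects are confined to a fixed ball. The results are asymptotic, and we have not assessed them numerically.

\begin{thebibliography}{99}
\bibitem[Buckley et al.(1988)]{buckley} Buckley, M. J., Eagleson, G. K. and Silverman, B. W. (1988). The estimation of residual variance in nonparametric regression. \emph{Biometrika} 75, 189--199.
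\bibitem[Cho and Liu(2026)]{cho} Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.
\bibitem[Comminges and Dalalyan(2013)]{comminges} Comminges, L. and Dalalyan, A. S. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. \emph{Electron. J. Stat.} 7, 146--190.
\bibitem[de Jong(1987)]{dejong} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\bibitem[Ermakov(1990)]{ermakov90} Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.
\bibitem[Ermakov(2006)]{ermakov06} Ermakov, M. S. (2006). Minimax detection of signal in weighted Gaussian white noise. \emph{J. Math. Sci.} 137, 4516--4524.
\bibitem[Ferrere et al.(2026)]{ferrere} Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.
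\bibitem[Fischer and Steinwart(2020)]{fischer} Fischer, S. and Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21(205), 1--38.
\bibitem[Grenander and Szeg\H{o}(1958)]{szego} Grenander, U. and Szeg\H{o}, G. (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\bibitem[Gross(2011)]{gross} Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 1548--1566.
\bibitem[Gu(2013)]{gu} Gu, C. (2013). \emph{Smoothing Spline ANOVA Models}, 2nd ed. Springer.
\bibitem[Ingster and Sapatinas(2009)]{ingster} Ingster, Yu. I. and Sapatinas, T. (2009). Minimax goodness-of-fit testing in multivariate nonparametric regression. \emph{Math. Methods Statist.} 18, 241--269. arXiv:0910.0936.
\bibitem[Krieg(2019)]{krieg} Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 385--403.
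\bibitem[Lin(2000)]{lin} Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28, 734--755.
\bibitem[Liu et al.(2020)]{lsc} Liu, M., Shang, Z. and Cheng, G. (2020). Nonparametric distributed learning under general designs. \emph{Electron. J. Stat.} 14, 3070--3102.
\bibitem[Liu et al.(2023)]{lll} Liu, R., Li, K. and Li, M. (2023). Estimation and hypothesis testing of derivatives in smoothing spline ANOVA models. arXiv:2308.13905.
\bibitem[Shang and Cheng(2013)]{shang} Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41, 2608--2638.
\bibitem[Singh and Vijaykumar(2023)]{singh} Singh, R. and Vijaykumar, S. (2023). Kernel ridge regression inference. arXiv:2302.06578.
\bibitem[Tuo and Zou(2024)]{tuo} Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.
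\bibitem[Wahl(2014)]{wahl} Wahl, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
\end{thebibliography}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Notations}

Constants $c,C>0$ do not depend on $n$, $\lambda$ or $f^*$, and may change from line to line. Let $\bs X=(X_1,\dots,X_n)$, $\bs f=(f^*(X_i))_i$, $\bs\epsilon=(\epsilon_i)_i$ and $R_i=\RR_\lambda(X_i,\cdot)$. On $(\HH,\langle\cdot,\cdot\rangle_\lambda)$, define
\[
\hat\Sigma=\frac1n\sum_iR_i\otimes R_i,\quad\Sigma=\E\hat\Sigma=I-\mathcal W_\lambda,\quad\Delta=\hat\Sigma-\Sigma,\quad\xi=\frac1n\sum_i\epsilon_iR_i .
\]
Boundedness of the kernels gives $\|f-f_\emptyset\|_{\sup}^2\le CJ(f)$, and so
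\begin{equation}\label{e:crude}
\|f\|_{\sup}^2\le C\{\Pn f^2+J(f)\}.
\end{equation}
The quadratic form of $I+\Delta=\hat\Sigma+\mathcal W_\lambda$ is $\Pn f^2+\lambda J(f)$. By \eqref{e:crude}, $\QQ=(I+\Delta)^{-1}$ is a bounded positive operator. Since $\hat\Sigma\preceq\QQ^{-1}$,
\begin{equation}\label{e:emp}
\Pn(\QQ g)^2\le\|\QQ^{1/2}g\|_\lambda^2 .
\end{equation}
The normal equation is $\hat f-f^*=\QQ(\xi-b)$. Hence $r=\sum_Sr_S=(\QQ-I)(\xi-b)$ satisfies
\begin{equation}\label{e:rem}
r=-\Delta\QQ\xi+\QQ\Delta b=-\Delta\QQ\xi+\Delta b-\Delta\QQ\Delta b .
\end{equation}

For $l\in\mathbb Z^d$, let $e_l(x)=\exp(2\pi\mathrm il^\top x)$ and $\operatorname{supp}l=\{j:l_j\ne0\}$. Spaces are complexified when these functions are used. We have $e_l\in\HH_{\operatorname{supp}l}$, and the $e_l$ with support $T$ span the $\mathcal L_2$-closure of $\HH_T$. They are $J$-orthogonal, and for $l\neq0$,
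\[
J(e_l)=a_l^\circ:=\prod_{j\in\operatorname{supp}l}(2\pi l_j)^{2m}.
\]
The letters $k,k'$ denote frequencies with support exactly $S$, and $\underline k=\min_{j\in S}|k_j|$.

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{l:eig}]
The case $S=\emptyset$ is trivial. Let $|S|=1$, and for $y\ge1$ put
\[
F_x(y)=\sum_{a_v\le y^{2m}}\psi_v^2(x),\qquad
G_x(y)=\sum_v\frac{\psi_v^2(x)}{1+y^{-2m}a_v}=\sup_{f\in\HH_S\setminus\{0\}}\frac{f(x)^2}{\|f\|_2^2+y^{-2m}J_S(f)} .
\]
The Sobolev inequality on an interval of length $1/y$ containing $x$ gives $G_x(y)\le Cy$. Hence $F_x(y)\le2G_x(y)\le Cy$.

For a lower bound, take a smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Let $f$ be $\phi(y(\cdot-x))$ minus its mean over $[0,1]$. Then $f(x)=1-O(1/y)$, $\|f\|_2^2\le C/y$ and $J_S(f)\le Cy^{2m-1}$. So $G_x(y)\ge cy$ for large $y$, uniformly in $x$. For $K\ge1$,
\[
G_x(y)\le F_x(Ky)+\sum_{j\ge0}(2^jK)^{-2m}F_x(2^{j+1}Ky)\le F_x(Ky)+CK^{1-2m}y .
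\]
Choosing $K$ large shows that $F_x(y)\ge cy$ for all large $y$.

Fix a large $q$. Group the indices into the blocks $\{a_v\le q^{2m}\}$ and $\{q^{2m(j-1)}<a_v\le q^{2mj}\}$, $j\ge2$. On the $j$th block, $a_v\asymp q^{2mj}$ and $\sum\psi_v^2(x)\asymp q^j$. For $|S|=s$ the eigenpairs are products, so the sum in the lemma has the order of
\[
\sum_{j\ge s}\binom{j-1}{s-1}\frac{q^j}{(1+\lambda q^{2mj})^i}\asymp N_S .
\]
The last step holds because the terms grow geometrically until $q^j\asymp\lambda^{-1/(2m)}$ and, apart from the polynomial factor, decay geometrically afterwards. Integration over $x_S$ gives the second relation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:cmp}]
The representer of $\ell$ for the inner product $(\cdot,\cdot)+\lambda J$ is $g^0=\sum_{S,v}\ell(\psi_{S,v})(1+\lambda a_{S,v})^{-1}\psi_{S,v}$. Equivalent norms have equivalent dual norms, which is the first claim. Evaluating both representations of $\ell$ at $g-g^0$ gives
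\[
(pg-g^0,g-g^0)=-\lambda J(g-g^0)\le0 .
\]
Therefore $p_-\|g\|_2^2+\|g^0\|_2^2\le(1+p_+)\|g\|_2\|g^0\|_2$. It follows that $V(g)\asymp\|g\|_2^2\asymp\|g^0\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:inv}]
We view the claim as a statement about the functional $\ell=\langle g,\cdot\rangle_\lambda$. Replacing $\lambda$ by $K\lambda$, with $K\ge1$ fixed, changes the left side by at most the factor $K$. It does not increase the dual norm of $\ell$, and it divides $N$ by at least $K^{1/(2m)}$. So we may assume $n\ge C_0N$, with $C_0$ as large as we wish.

Let $\lambda_j=2^j\lambda$ for $0\le j\le j_*$, where $\lambda_{j_*}\in(1/2,1]$. Then $2^{-dj}\le N(\lambda_j)/N\le2^{-j/(2m)}$. Put $\theta=(1-2^{-1/(2m)})/2$ and $n_j=\lceil\theta nN(\lambda_j)/N\rceil$. If $\theta C_0\ge1$, then
\[
\sum_jn_j\le n,\qquad n_j\ge\theta C_0N(\lambda_j),\qquad n/n_j\le2^{dj}/\theta .
\]
Take disjoint subsamples of sizes $n_j$, with empirical measures $\mathsf P^{(j)}$.

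Set $\ell_0=\ell$. Recursively, let $g_j$ represent $\ell_j$ in $\langle\cdot,\cdot\rangle_{\lambda_j}$, and let $\ell_{j+1}(f)=V(g_j,f)-\mathsf P^{(j)}(g_jf)$. Then
\begin{equation}\label{e:tele}
\ell(f)=\sum_{j<j_*}\big\{\mathsf P^{(j)}(g_jf)+\lambda_jJ(g_j,f)\big\}+\ell_{j_*}(f).
\end{equation}
The function $g_j$ is independent of the $j$th subsample. Given $g_j$, the $\lambda_j$-representer of $-\ell_{j+1}$ is a centered average of $n_j$ copies of $g_j(X)\RR_{\lambda_j}(X,\cdot)$. Dual norms decrease as $\lambda$ grows, so \eqref{e:R} gives, for $C_0$ large,
\[
\E\|g_{j+1}\|_{\lambda_{j+1}}^2\le\frac{CN(\lambda_j)}{n_j}\,\E V(g_j)\le2^{-d-1}\,\E\|g_j\|_{\lambda_j}^2 .
\]
Suppose that $\Pn f^2+\lambda J(f)\le1$. Then $\mathsf P^{(j)}f^2\le2^{dj}/\theta$ and $\lambda_jJ(f)\le2^j$. Also $\|f\|_{\lambda_{j_*}}^2\le C2^{j_*}$ by \eqref{e:crude}. Thus \eqref{e:tele} yields
\[
|\ell(f)|\le C\sum_{j\le j_*}2^{dj/2}\big\{(\mathsf P^{(j)}g_j^2)^{1/2}+\|g_j\|_{\lambda_j}\big\}.
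\]
The right side does not involve $f$, and $\E\mathsf P^{(j)}g_j^2=\E V(g_j)$. By Minkowski's inequality its $\mathcal L_2(\PP)$-norm is at most $C\sum_j2^{-j/2}\|g\|_\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:omega}]
The projection satisfies $\int ph_Sg=\int g$ for all $g\in\mathcal U_S$. The space $\mathcal U_S$ contains $1$ and is the tensor product of $\mathcal L_2(\XX_S)$ with a closed subspace of $\mathcal L_2(\XX_{S^c})$. It is therefore stable under multiplication by bounded functions $\phi(x_S)$. Taking $g=\phi$ and $g=\phi h_S$ gives $\int ph_S\,dx_{S^c}=1$ and $\int ph_S^2\,dx_{S^c}=\omega_S$. By the Cauchy--Schwarz inequality, $1\le p_S\omega_S$ and $\omega_S^2\le\omega_S\int p^{-1}dx_{S^c}$. In the two special cases, $\mathcal U_S$ is $\mathcal L_2(\XX_S)$ or $\mathcal L_2(\XX)$, so $h_S$ is $1/p_S$ or $1/p$.
\end{proof}

\section{Supporting Theoretical Results}

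We use two published results in the following forms.

\emph{Operator Bernstein inequality} \citep[Theorem 27]{fischer}. Let $T_i$ be i.i.d.\ self-adjoint Hilbert--Schmidt operators with $\|T_1\|_\op\le K$ and $\E T_1^2\preceq\mathcal V$, where $\mathcal V$ is of trace class. Put $\beta=\log(2e\tr\mathcal V/\|\mathcal V\|_\op)$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\Big\|\frac1n\sum_iT_i-\E T_1\Big\|_\op\le\frac{4xK\beta}{3n}+\sqrt{\frac{2x\|\mathcal V\|_\op\beta}n}.
\]

\emph{Central limit theorem for quadratic forms} \citep[Theorem 5.2]{dejong}. If $\bs B_n$ are deterministic symmetric matrices with zero diagonal and $\|\bs B_n\|_\op^2/\tr\bs B_n^2\to0$, then $\bs\epsilon^\top\bs B_n\bs\epsilon/(\sigma^2\sqrt{2\tr\bs B_n^2})\dgoto\mathrm N(0,1)$.

\begin{lemma}\label{l:mom}
Let $\lambda\to0$ and $N=O(n)$.
\begin{enumerate}
\item[(i)] If $\zeta\in\HH$ is a function of a fixed set of at most $n-\lfloor n/3\rfloor$ of the $X_i$, then $\E\|\QQ^{1/2}\zeta\|_\lambda^2\le C\E\|\zeta\|_\lambda^2$.
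\item[(ii)] For deterministic $g\in\HH$ and $j\in\{1,2\}$,
\[
\E\|\Delta^jg\|_\lambda^2+\E\|\QQ^{1/2}\Delta^jg\|_\lambda^2\le C(N/n)^jV(g).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|\QQ^{1/2}\zeta\|_\lambda^2=\sup_f\langle\zeta,f\rangle_\lambda^2/\{\Pn f^2+\lambda J(f)\}$. Let $\mathsf P'$ be the empirical measure of $\lfloor n/3\rfloor$ observations not used by $\zeta$. For large $n$, $\Pn f^2\ge\mathsf P'f^2/4$. Apply Lemma~\ref{l:inv} to $\mathsf P'$, conditionally on $\zeta$.

(ii) Write $\Delta=\sum_iZ_i$ with $Z_i=(R_i\otimes R_i-\Sigma)/n$. These operators are independent, centered and self-adjoint. By \eqref{e:R},
\[
\|Z_i\|_\op\le CN/n,\qquad\E\|Z_ig\|_\lambda^2\le CNV(g)/n^2\le CN\|g\|_\lambda^2/n^2 .
\]
Split the sample into three groups of size at least $\lfloor n/3\rfloor$, and correspondingly write $\Delta=\Delta_1+\Delta_2+\Delta_3$. Each $\Delta_ag$ and each $\Delta_a\Delta_{a'}g$ omits a group. By (i), it suffices to bound their second moments. The bound for $\Delta_ag$ follows from the display.

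The element $\Delta_a\Delta_{a'}g$ is a sum of terms $Z_iZ_{i'}g$. Two terms with $i\ne i'$ are uncorrelated unless they have the same unordered pair of indices. Their sum therefore has second moment at most $2n^2\E\|Z_1Z_2g\|_\lambda^2\le C(N/n)^2V(g)$. The sum of the diagonal terms has variance at most $n\E\|Z_1^2g\|_\lambda^2\le C(N/n)^3V(g)$. Its mean has norm at most
\[
n\sup_{\|f\|_\lambda\le1}\E\langle Z_1g,Z_1f\rangle_\lambda\le C(N/n)V(g)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:bias}
(i) We have $V(b)\le\|b\|_\lambda^2\le\lambda J(f^*)$ and $\|b\|_\lambda^2\le C\lambda^2\sum_{T,v}a_{T,v}^2(f^*,\psi_{T,v})^2$. For fixed $f^*$, $\|b\|_\lambda^2=o(\lambda)$. (ii) Under Assumption~\ref{a:f}, if $N=o(n)$, then $\hat\sigma^2-\sigma^2=o_\PP(N^{-1/2})$.
\end{lemma}

\begin{proof}
(i) The function $b$ represents $\lambda J(f^*,\cdot)$, so the first bound is the Cauchy--Schwarz inequality. By Lemma~\ref{l:cmp}, $\|b\|_\lambda^2\asymp\sum_{T,v}(f^*,\psi_{T,v})^2(\lambda a_{T,v})^2/(1+\lambda a_{T,v})$. This gives the second bound and, by dominated convergence, the third.

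(ii) We have $A_{ij}=n^{-1}\langle R_i,\QQ R_j\rangle_\lambda$ and $\bs0\preceq\bs A\preceq\bs I$. Lemma~\ref{l:mom}(i) gives $\E\tr\bs A\le CN$, so $\tr\{(\bs I-\bs A)^2\}/n\to1$ in probability. Given $\bs X$, the form $\bs\epsilon^\top(\bs I-\bs A)^2\bs\epsilon$ has mean $\sigma^2\tr\{(\bs I-\bs A)^2\}$ and variance at most $Cn$. Comparing the noiseless criterion at its minimizer and at $f^*$ gives $\bs f^\top(\bs I-\bs A)^2\bs f\le n\lambda J(f^*)$. The cross term is then $O_\PP(\{n\lambda J(f^*)\}^{1/2})$. Hence $\hat\sigma^2-\sigma^2=O_\PP(n^{-1/2}+\lambda J(f^*))$, which is $o_\PP(N^{-1/2})$.
\end{proof}

The last lemma reduces trace calculations to the Fourier basis. Fix $S$ with $s=|S|\ge1$. For small $t>0$, let $w_v=(1-ta_v)_+$ and $w_k^\circ=(1-ta_k^\circ)_+$. On $\mathcal L_2(\XX)$, let $W=\sum_vw_v\psi_v\otimes\psi_v$ and $W^\circ=\sum_kw_k^\circ e_k\otimes e_k$. Put
\[
\NN=\NN(t)=\frac{t^{-1/(2m)}\big(\log t^{-1/(2m)}\big)^{s-1}}{\pi^s(s-1)!}.
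\]

\begin{lemma}\label{l:cross}
As $t\to0$, the following hold.
\begin{enumerate}
\item[(i)] For both systems $(w_v,a_v)$ and $(w_k^\circ,a_k^\circ)$, the number of nonzero weights is asymptotic to $\NN$, and
\[
\sum w\sim\frac{2m\,\NN}{2m+1},\qquad\sum w^2\sim\frac{4m}{4m+1}\sum w,\qquad t\sum wa\sim\frac1{4m+1}\sum w .
\]
For each fixed $K$, only $o(\NN)$ frequencies satisfy $w_k^\circ>0$ and $\underline k\le K$.
\item[(ii)] $\|W-W^\circ\|_\HS^2=o(\NN)$.
\item[(iii)] For $\phi\in\mathcal L_2(\XX_S)$, $\ \sum_{k,k'}w_k^\circ w_{k'}^\circ|(\phi e_k,e_{k'})|^2=\|\phi\|_2^2\sum_k(w_k^\circ)^2+o(\NN)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The kernel \eqref{e:kernel} exceeds its periodic part by a positive operator of rank $m$. By interlacing, both ordered univariate sequences satisfy $a_v^{1/(2m)}=\pi v+O(1)$. Recall the divisor estimate
\[
\#\Big\{v\in\mathbb N^s:\prod_jv_j\le y\Big\}\sim\frac{y\log^{s-1}y}{(s-1)!}.
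\]
Applied with $s-1$ in place of $s$, it shows that product indices with $ta\le1$ and some $v_j\le K$ number $o(\NN)$; for $s=1$ this is trivial. For the remaining indices, $a^{1/(2m)}=\pi^s\{1+O(1/K)\}\prod_jv_j$. Letting $K\to\infty$ gives $\#\{ta\le1\}\sim\NN$ for both systems.

Consequently $\#\{ta\le y\}/\NN\to y^{1/(2m)}$, and this ratio is at most $C(1+y)^{3/4}$. Writing $\sum F(ta)=-\int_0^\infty\#\{ta\le y\}F'(y)\,dy$, dominated convergence gives
\begin{equation}\label{e:weyl}
\sum F(ta)\sim\NN\int_0^\infty F(y^{2m})\,dy
\end{equation}
for $F(y)=(1-y)_+^i$ and $F(y)=(1+y)^{-i}$, $i=1,2$. Since $twa=w-w^2$, this proves (i).

(ii) Let $\mathcal K_S^\circ$ be the tensor product of the periodic parts, so that $\mathcal K_S\succeq\mathcal K_S^\circ$ as integral operators. Put $E=\mathcal K_S(\mathcal K_S+t)^{-1}$ and define $E^\circ$ likewise. Operator monotonicity gives $0\preceq E-E^\circ\preceq I$. By \eqref{e:weyl},
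\[
\|E-E^\circ\|_\HS^2\le\tr E-\tr E^\circ=o(\NN).
\]
Now $W=\chi(E)$ and $W^\circ=\chi(E^\circ)$ for $\chi(y)=(2-1/y)_+$, which is $4$-Lipschitz. Expanding in eigenbases of $E$ and $E^\circ$ gives $\|\chi(E)-\chi(E^\circ)\|_\HS\le4\|E-E^\circ\|_\HS$.

(iii) Give weight zero to frequencies whose support is not $S$. The left side equals $\sum_{l}|(\phi,e_l)|^2\sum_kw_k^\circ w_{k+l}^\circ$, summed over $l$ with support in $S$. For fixed $l$, $a_{k+l}^\circ/a_k^\circ\to1$ as $\underline k\to\infty$. By (i), the inner sum is therefore $\sum_k(w_k^\circ)^2+o(\NN)$. It never exceeds $\sum_k(w_k^\circ)^2$, so dominated convergence applies.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{t:fbr}}

Let $g_v$ represent $f\mapsto(1+\lambda a_{S,v})^{1/2}(f,\psi_{S,v})$. By Parseval's identity and Lemmas~\ref{l:eig} and \ref{l:cmp},
\begin{equation}\label{e:gv}
\|f_S\|_{S,\lambda}^2=\sum_v\langle g_v,f\rangle_\lambda^2,\qquad\sum_vV(g_v)\asymp N_S .
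\end{equation}
In particular, $\E\|\xi_S\|_{S,\lambda}^2=\sigma^2n^{-1}\sum_vV(g_v)\asymp N_S/n$.

\subsubsection*{Part 1: upper bound}

We bound the three terms in \eqref{e:rem}. For the first,
\begin{equation}\label{e:noise}
\E\big\{\|(\Delta\QQ\xi)_S\|_{S,\lambda}^2\mid\bs X\big\}=\frac{\sigma^2}n\sum_v\Pn(\QQ\Delta g_v)^2 .
\end{equation}
By \eqref{e:emp}, Lemma~\ref{l:mom}(ii) and \eqref{e:gv}, its expectation is at most $CNN_S/n^2$.

The second term, $(\Delta b)_S$, is a centered average of $n$ copies of $b(X)\RR_{S,\lambda}(X,\cdot)$. Its mean square is exactly $D_S^2/n$. By \eqref{e:R}, $\|\RR_{S,\lambda}(x,\cdot)\|_{S,\lambda}^2\le CN$. For $p\equiv1$, Lemma~\ref{l:eig} improves this to $CN_S$. With $V(b)\le\lambda J(f^*)$, these give the stated bounds on $D_S$.

For the third term,
\[
\|(\Delta\QQ\Delta b)_S\|_{S,\lambda}^2\le\|\QQ^{1/2}\Delta b\|_\lambda^2\sum_v\|\QQ^{1/2}\Delta g_v\|_\lambda^2 .
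\]
The Cauchy--Schwarz inequality, Lemma~\ref{l:mom}(ii) and Assumption~\ref{a:f} give
\begin{equation}\label{e:third}
\E\|(\Delta\QQ\Delta b)_S\|_{S,\lambda}\le C\sqrt{NV(b)}\,\frac{\sqrt{NN_S}}n=o(\alpha_{S,n}).
\end{equation}
This proves (i).

\subsubsection*{Part 2: lower bound}

Assume $N\le n$. Independent centered elements $U_i$ of a Hilbert space satisfy
\begin{equation}\label{e:four}
\E\Big\|\sum_iU_i\Big\|^4\le3\Big(\sum_i\E\|U_i\|^2\Big)^2+\sum_i\E\|U_i\|^4 .
\end{equation}
Let $\bar U$ be the average of $n$ copies of an element $U$ with variance $D^2>0$ and $\|U\|^2\le KnD^2$. Then \eqref{e:four} and the Paley--Zygmund inequality give
\begin{equation}\label{e:pz}
\PP\big\{\|\bar U-\E U\|^2\ge D^2/(2n)\big\}\ge c(K)>0 .
\end{equation}

Put $M^2=\E(\|r_S\|_{S,\lambda}^2\mid\bs X)$. Given $\bs X$, $r_S$ is affine in the errors, so \eqref{e:four} gives $\E(\|r_S\|_{S,\lambda}^4\mid\bs X)\le CM^4$. By the Paley--Zygmund inequality, it suffices to prove $\PP(M\ge c\alpha_{S,n})\ge c$. By \eqref{e:rem} and \eqref{e:noise},
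\[
M^2=\|(\Delta b-\Delta\QQ\Delta b)_S\|_{S,\lambda}^2+\frac{\sigma^2}n\sum_v\Pn(\QQ\Delta g_v)^2 .
\]

\emph{Case $D_S^2\ge NN_S/n$.} Take $U=b(X)\RR_{S,\lambda}(X,\cdot)$. By \eqref{e:R}, $\|b\|_{\sup}^2\le CN\lambda J(f^*)\le C$. So $\|U\|_{S,\lambda}^2\le CN\le CnD_S^2$. By \eqref{e:pz}, $\|(\Delta b)_S\|_{S,\lambda}\ge\alpha_{S,n}/3$ with probability bounded away from zero. Together with \eqref{e:third}, this settles the case.

\emph{Case $D_S^2<NN_S/n$.} Take $U=(g_v(X)\RR_\lambda(X,\cdot))_v$ in the space of sequences with squared norm $\sum_vV(\cdot)$. Then $\bar U-\E U=(\Delta g_v)_v$. By \eqref{e:gv}, $\sum_vg_v(x)^2=\|\RR_{S,\lambda}(x,\cdot)\|_{S,\lambda}^2\le CN$. Using \eqref{e:R} and $0\preceq\Sigma\preceq I$,
\[
\|U\|^2\le CN^2,\qquad\E\|U\|^2\asymp NN_S,\qquad\|\E U\|^2=\sum_vV(\Sigma g_v)\le\sum_vV(g_v)\le CN_S .
\]
As $N\to\infty$, the variance of $U$ has order $NN_S$. By \eqref{e:pz}, there is $c_1>0$ such that $\sum_vV(\Delta g_v)\ge c_1NN_S/n$ with probability at least $c_1$.

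Next, $\QQ\Delta g=\Delta g-\QQ\Delta^2g$ and $\Pn(\Delta g)^2=V(\Delta g)+\langle\Delta g,\Delta^2g\rangle_\lambda$. With \eqref{e:emp}, these give
\[
\Pn(\QQ\Delta g_v)^2\ge\tfrac12V(\Delta g_v)-\tfrac12\|\Delta g_v\|_\lambda\|\Delta^2g_v\|_\lambda-\|\QQ^{1/2}\Delta^2g_v\|_\lambda^2 .
\]
By Lemma~\ref{l:mom}(ii), the subtracted terms, summed over $v$, have expectation at most $C(N/n)^{3/2}N_S$. If $N/n$ is below a small constant, their sum exceeds $c_1NN_S/(4n)$ with probability at most $c_1/2$. Hence $M^2\ge\sigma^2c_1NN_S/(4n^2)\ge c\alpha_{S,n}^2$ with probability at least $c_1/2$. \qed

\subsection{Proof of Theorem~\ref{t:loc}}

Let $g$ represent $f\mapsto f_S(x_S)$. Lemmas~\ref{l:eig} and \ref{l:cmp} give $\|g\|_\lambda^2\asymp V(g)\asymp N_S$. By \eqref{e:R},
\[
\frac{\E g(X)^4}{nV(g)^2}\le\frac{\|g\|_{\sup}^2}{nV(g)}\le\frac{CN}n\to0 .
\]
Thus $\sqrt n\langle g,\xi\rangle_\lambda/\{\sigma V(g)^{1/2}\}\dgoto\mathrm N(0,1)$ by Lyapunov's theorem, and $\Pn g^2/V(g)\to1$ in probability.

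By \eqref{e:emp} and Lemma~\ref{l:mom}, $\Pn(\QQ\Delta g)^2=O_\PP(NN_S/n)$. The first form of \eqref{e:rem} and Lemma~\ref{l:mom} then give
\begin{align*}
|r_S(x_S)|&\le|\langle\QQ\Delta g,\xi\rangle_\lambda|+\|\QQ^{1/2}g\|_\lambda\|\QQ^{1/2}\Delta b\|_\lambda\\
&=\sqrt{N_S/n}\;O_\PP\big(\sqrt{N/n}+\sqrt{NV(b)}\big)=o_\PP\big(\sqrt{N_S/n}\big).
\end{align*}
Also $\gamma_i=(\QQ g)(X_i)/n$, so $n\sum_i\gamma_i^2=\Pn(g-\QQ\Delta g)^2=V(g)\{1+o_\PP(1)\}$. Lemma~\ref{l:bias}(ii) and Slutsky's theorem give the limit.

Finally, $|b_S(x_S)|=|\langle g,b_S\rangle_\lambda|\le C\sqrt{N_S}\|b_S\|_{S,\lambda}$. In cases (a) and (b), Lemma~\ref{l:bias}(i) gives $\|b_S\|_{S,\lambda}=o(n^{-1/2})$. When $p\equiv1$, we have $b_S=\mathcal W_\lambda f_S^*$, and the lemma applies to $f_S^*$. \qed

\subsection{Proof of Theorem~\ref{t:wald}}

\subsubsection*{Part 1: the matrix $\bs B$}

Define $\Lambda:\HH\to\ell_2$ by $\Lambda f=(\langle g_v^w,f\rangle_\lambda)_v$. By \eqref{e:w}, $\|\Lambda\|_\op\le C$ and $\nu\le CN$. We have $\Omega=\Lambda\Sigma\Lambda^*$, so $\|\Omega\|_\op\le C$. Lemma~\ref{l:cmp} gives $\Omega_{vv}\asymp w_v(1+\lambda a_v)^{-2}$. Hence $\tr\Omega\asymp\nu$ and
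\[
c\nu\le\sum_v\Omega_{vv}^2\le\tr\Omega^2\le\|\Omega\|_\op\tr\Omega\le C\nu .
\]

Apply the Bernstein inequality to $T_i=R_i\otimes R_i$, with $K=CN$ and $\mathcal V=CN\Sigma$. Here $\tr\Sigma\le CN$, and $\|\Sigma\|_\op=1$ because $\Sigma$ fixes the constants. As $N\log n=o(n)$, we obtain $\|\Delta\|_\op=o_\PP(1)$, and therefore $\|\QQ-I\|_\op=o_\PP(1)$.

Since $\hat f=n^{-1}\sum_iY_i\QQ R_i$, we have $B_{ij}=n^{-1}\langle\Lambda\QQ R_i,\Lambda\QQ R_j\rangle_{\ell_2}$. So $\bs B$ has the same nonzero eigenvalues as $\hat\Omega=\Lambda\QQ\hat\Sigma\QQ\Lambda^*$, and $\|\hat\Omega-\Omega\|_\op=o_\PP(1)$. By \eqref{e:emp} and Lemma~\ref{l:mom}(ii),
\[
\tr\hat\Omega=\sum_v\Pn(g_v^w-\QQ\Delta g_v^w)^2=O_\PP(\nu).
\]
Thus $\|\hat\Omega-\Omega\|_\HS^2\le\|\hat\Omega-\Omega\|_\op(\tr\hat\Omega+\tr\Omega)=o_\PP(\nu)$. Moreover $\max_iB_{ii}=O_\PP(N/n)$ by \eqref{e:R}. In summary,
\begin{equation}\label{e:B}
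\|\bs B\|_\op=O_\PP(1),\quad\tr\bs B=O_\PP(\nu),\quad\frac{\tr\bs B^2}{\tr\Omega^2}=1+o_\PP(1),\quad\sum_iB_{ii}^2=o_\PP(\nu).
\end{equation}

\subsubsection*{Part 2: the limit}

By \eqref{e:B}, $\sum_iB_{ii}(\epsilon_i^2-\sigma^2)=o_\PP(\sqrt\nu)$. Apply de Jong's theorem to the off-diagonal part, conditionally on $\bs X$ and along almost surely convergent subsequences. This gives
\[
\frac{\bs\epsilon^\top\bs B\bs\epsilon-\sigma^2\tr\bs B}{\sigma^2\sqrt{2\tr\Omega^2}}\dgoto\mathrm N(0,1).
\]
The noiseless fit is $f^*-b+\QQ\Delta b$, and $n\|\Lambda\QQ\Delta b\|^2=O_\PP(NV(b))=o_\PP(1)$. Hence
\[
(\bs f^\top\bs B\bs f)^{1/2}=\sqrt n\,\|\Lambda(f^*-b)\|+o_\PP(1).
\]
The cross term $\bs f^\top\bs B\bs\epsilon$ has conditional variance at most $\sigma^2\|\bs B\|_\op\bs f^\top\bs B\bs f$. By Lemma~\ref{l:bias}(ii), $(\hat\sigma^2-\sigma^2)\tr\bs B=o_\PP(\sqrt\nu)$.

It follows that $\mathcal T_S-\delta_n\dgoto\mathrm N(0,1)$ along any subsequence on which $\delta_n$ is bounded. Along any subsequence on which $\delta_n\to\infty$, $\mathcal T_S\to\infty$ in probability. This proves the formula. Under $\mathrm H_{0,S}$, $\delta_n\le Cn\|b_S\|_{S,\lambda}^2/\sqrt\nu$. This bound is zero in case (a), and tends to zero in cases (b) and (c) by Lemma~\ref{l:bias}(i). \qed

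\subsection{Proof of Theorem~\ref{t:sharp}}

Write $h=h_S$ and $\omega=\omega_S$. Since $\log t_n^{-1/(2m)}\sim2\log n/(4m+1)$, the definition of $u$ is equivalent to
\begin{equation}\label{e:u}
u^2=\lim_n\frac{2m+1}{4m+1}\cdot\frac{n^2\rho_n^4}{\sigma^4\|\omega\|_2^2\,\NN(t_n)} .
\end{equation}

\subsubsection*{Part 1: the variance}

Let $t=t_n$ and $\lambda=1/n$, so that $\lambda/t\to0$. We prove that
\begin{equation}\label{e:var}
\tr\Omega^2\sim\|\omega\|_2^2\sum_k(w_k^\circ)^2 .
\end{equation}

Let $\Pi$ and $\Pi_S$ be the Lebesgue-orthogonal projections onto the closure of $\HH$ and onto $\mathcal U_S$. They retain the frequencies $l$ with $\operatorname{supp}l\in\mathbb S$ and with $S\cup\operatorname{supp}l\in\mathbb S$, respectively. For fixed $l$ and large $\underline k$, $\operatorname{supp}(k+l)=S\cup\operatorname{supp}l$. Approximating by trigonometric polynomials, we get $\|\Pi(\phi e_k)-e_k\Pi_S\phi\|_2\to0$ as $\underline k\to\infty$, for every $\phi\in\mathcal L_2(\XX)$. The definition of $h$ says that $\Pi_S(ph)=1$. Therefore
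\begin{equation}\label{e:proj}
\|\Pi(phe_k)-e_k\|_2\to0\qquad(\underline k\to\infty).
\end{equation}

For $\phi\in\mathcal L_2(\XX)$, let $\MM\phi\in\HH$ be defined by $\langle\MM\phi,f\rangle_\lambda=(\phi,f)$ for all $f\in\HH$. On $\mathcal L_2(\XX)$, the operator $\MM$ is self-adjoint, $\|\MM\|_\op\le1/p_-$, and $\MM=\MM\Pi$. Put $\Gamma=\MM p\MM$. Since $g_v^w=\sqrt{w_v}\MM\psi_v$, we have $\tr\Omega^2=\tr(W\Gamma W\Gamma)$. The operator $\Gamma$ is uniformly bounded, so Lemma~\ref{l:cross}(i) and (ii) give
\begin{equation}\label{e:four2}
\tr\Omega^2=\sum_{k,k'}w_k^\circ w_{k'}^\circ|(\Gamma e_k,e_{k'})|^2+o(\NN).
\end{equation}

Consider any sequence $k=k(n)$ with $w_k^\circ>0$ and $\underline k\to\infty$. Choose a trigonometric polynomial $\tilde h\in\mathcal U_S$ with $\|\tilde h-h\|_2\le\eta$. For large $n$, $\tilde he_k\in\HH$ and $\lambda J(\tilde he_k)\le C_{\tilde h}\lambda a_k^\circ\le C_{\tilde h}\lambda/t\to0$. For all $f\in\HH$,
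\[
\langle\MM e_k-\tilde he_k,f\rangle_\lambda=\big(e_k-\Pi(p\tilde he_k),f\big)-\lambda J(\tilde he_k,f).
\]
By \eqref{e:proj}, $\|\MM e_k-\tilde he_k\|_\lambda\le C\eta+o(1)$. As $\eta$ is arbitrary, $\|\MM e_k-he_k\|_2\to0$. Using \eqref{e:proj} again, in $\mathcal L_2(\XX)$,
\[
\Gamma e_k=\MM\Pi(phe_k)+o(1)=\MM e_k+o(1)=he_k+o(1).
\]
The norms $\|\Gamma e_k-he_k\|_2$ are uniformly bounded. By the last statement of Lemma~\ref{l:cross}(i), it follows that $\sum_{k:w_k^\circ>0}\|\Gamma e_k-he_k\|_2^2=o(\NN)$. Bessel's inequality now allows us to replace $(\Gamma e_k,e_{k'})$ in \eqref{e:four2} by $(he_k,e_{k'})=(\omega e_k,e_{k'})$. Lemma~\ref{l:cross}(iii) gives \eqref{e:var}.

\subsubsection*{Part 2: size and power}

Theorem~\ref{t:wald} applies to every sequence $f^*$ with $J(f^*)\le L_n$. Indeed, $N\log n=o(n)$, and $N\lambda L_n\to0$ because $1/(2m)+1/(4m+1)<1$. Condition \eqref{e:w} holds with $\nu\asymp\NN\asymp n^2\rho_n^4$. Also $\|b\|_2^2\le CL_n/n=o(\rho_n^2)$.

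On $\mathcal F_0$, this gives $\delta_n\to0$ uniformly. On $\mathcal F_1$, the inequality $w_v\ge1-ta_v$ gives
\[
\sum_vw_v(f^*,\psi_v)^2\ge\rho_n^2-tL=\frac{4m}{4m+1}\rho_n^2 .
\]
Subtracting $b$ from $f^*$ changes the square root of the left side by $o(\rho_n)$. By \eqref{e:var}, Lemma~\ref{l:cross}(i) and \eqref{e:u}, $\liminf_n\inf_{\mathcal F_1}\delta_n\ge u$. Applying Theorem~\ref{t:wald} along nearly extremal sequences proves (i).

\subsubsection*{Part 3: a least favorable prior}

Let $\tilde h$ be a tensor Fej\'er mean of $h$, of degree at most $K$ in each coordinate. It is real and lies in $\mathcal U_S$. Put
\[
\tilde\omega=\int\tilde h\,dx_{S^c},\qquad\tilde\upsilon=\int p\,\tilde h^2\,dx_{S^c}.
\]
Lemma~\ref{l:omega} gives $\int h^2dx_{S^c}\le p_-^{-2}$, and by Jensen's inequality $\tilde h$ obeys the same bound. As $K\to\infty$, $\tilde h\to h$ in $\mathcal L_2$. Hence $\tilde\omega\to\omega$ in $\mathcal L_2$ and $\tilde\upsilon\to\omega$ in $\mathcal L_1$. Being uniformly bounded, $\tilde\upsilon$ also converges in $\mathcal L_2$.

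Fix a large $K$ and $\eta>0$; constants may now depend on both. From here on, the weights $w_k^\circ$ and $\NN$ are computed at $t=(1+\eta)^2t_n$. Let $\mathcal I=\{k:w_k^\circ>0,\ \underline k>K\}$. Restricting the sums $\sum w$, $\sum w^2$, $t\sum wa$ and the double sum of Lemma~\ref{l:cross} to $\mathcal I$ changes them by $o(\NN)$.

Let $\zeta_k$ be standard complex Gaussian variables, independent except that $\zeta_{-k}=\bar\zeta_k$. Define the real random function
\[
f=\tau\,\tilde h\sum_{k\in\mathcal I}\sqrt{w_k^\circ}\,\zeta_ke_k,\qquad\tau^2=\frac{(1+\eta)\rho_n^2}{\|\tilde\omega\|_2^2\sum_{k\in\mathcal I}w_k^\circ}.
\]
For each frequency $l$ of $\tilde h$ and each $k\in\mathcal I$, we have $\operatorname{supp}(k+l)=S\cup\operatorname{supp}l\in\mathbb S$ and $a_{k+l}^\circ\le Ca_k^\circ\le C/t$. Hence $f\in\HH$, $\E J(f)\le C\tau^2\NN/t=O(1)$, and
\[
f_S=\tau\,\tilde\omega\sum_{k\in\mathcal I}\sqrt{w_k^\circ}\,\zeta_ke_k .
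\]
Thus $\E\|f_S\|_2^2=(1+\eta)\rho_n^2$. For the frequencies $l$ of $\tilde\omega$, $a_{k+l}^\circ/a_k^\circ\to1$ as $\underline k\to\infty$. So Lemma~\ref{l:cross}(i) gives
\[
\E J_S(f_S)\sim\tau^2\|\tilde\omega\|_2^2\sum_kw_k^\circ a_k^\circ\sim\frac{(1+\eta)\rho_n^2}{(4m+1)t}=\frac L{1+\eta}.
\]
Both $\|f_S\|_2^2$ and $tJ_S(f_S)$ are quadratic forms in $|\mathcal I|$ independent real standard normal variables, with operator norm $O(\tau^2)$. Their variances are $O(\tau^4\NN)$, and their means have order $\tau^2\NN$. Each is therefore asymptotic to its mean in probability. Since $L_n\to\infty$, Markov's inequality gives $J(f)\le L_n$ with probability tending to one. The prior mass of $\mathcal F_1$ thus tends to one.

\subsubsection*{Part 4: the likelihood ratio}

Under the mixture, $\bs y$ given $\bs X$ is $\mathrm N(\bs0,\sigma^2(\bs I+\bs C))$, where $\sigma^2\bs C$ is the prior covariance of $(f(X_i))_i$. The nonzero eigenvalues $c_i$ of $\bs C$ are those of $n\tau^2\sigma^{-2}\hat\Theta$, where
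\[
\hat\Theta_{kk'}=\sqrt{w_k^\circ w_{k'}^\circ}\;\Pn\big(\tilde h^2e_k\bar e_{k'}\big),\qquad k,k'\in\mathcal I .
\]
The matrix $\Theta=\E\hat\Theta$ has entries $\sqrt{w_k^\circ w_{k'}^\circ}\,(\tilde\upsilon e_k,e_{k'})$, so $\|\Theta\|_\op\le C$. Moreover $\E\|\hat\Theta-\Theta\|_\HS^2\le C\NN^2/n\to0$, because $\NN$ has order $n^{2/(4m+1)}$ up to logarithms.

Since $n\tau^2\asymp\NN^{-1/2}$, we obtain $\max_ic_i=o_\PP(1)$. Lemma~\ref{l:cross}(i) and (iii), together with \eqref{e:u}, give
\[
\frac12\sum_ic_i^2=\frac{n^2\tau^4}{2\sigma^4}\|\tilde\upsilon\|_2^2\sum_k(w_k^\circ)^2+o_\PP(1)=\tilde u^2+o_\PP(1),
\]
where
\[
\tilde u^2=(1+\eta)^{2+1/m}\,\frac{\|\tilde\upsilon\|_2^2\,\|\omega\|_2^2}{\|\tilde\omega\|_2^4}\,u^2 .
\]

The law of $\bs X$ is the same under the mixture and under $f=0$. Under $f=0$, the log-likelihood ratio is
\[
\frac12\sum_i\Big\{\frac{c_iz_i^2}{1+c_i}-\log(1+c_i)\Big\},
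\]
where the $z_i$ are independent standard normal variables given $\bs X$. By a Taylor expansion and Lyapunov's theorem, it converges in law to $\mathrm N(-\tilde u^2/2,\tilde u^2)$. The Neyman--Pearson lemma and Le Cam's third lemma show that the power of $\varphi_n$ against the mixture is at most $\Phi(\tilde u-z_{1-\alpha})+o(1)$. By Part 3, the same bound holds for $\inf_{f\in\mathcal F_1}\E_f\varphi_n$. Finally, $\tilde u\to u$ as $K\to\infty$ and $\eta\to0$, which proves (ii). \qed

\end{document}
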